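\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Flt}{\operatorname{Flt}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\vol}{\operatorname{vol}}

\title{Nearly tight guarantees for multi-row cutting planes\\ with few facets at a fixed fractional point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the Relaxed Corner Polyhedron (RCP) with $n$ free integer variables, any number of non-negative continuous variables, and a rational fractional point with denominator $q$. We study the worst-case factor by which it is approximated by the inequalities from lattice-free polyhedra with at most $m$ facets, for $n<m\le 2^{n-1}$. The best known upper bound was $4^{n-1}\Flt(n)\,q$, where $\Flt(n)$ is the flatness constant. We prove that the factor lies between $c\,(q+n/\log m)$ and $q+C\,n\log^6 n/\log m$ for absolute constants $c,C>0$. For $m=n+1$, the $n$-row analogue of the triangle closure, it is at most $q+3\Flt(n)=q+O(n\log^3 n)$. If $q+1\ge 3\Flt(n)$ and $n<m\le 2^{n-2}$, it equals $q+1$ exactly. At every irrational fractional point it is infinite for $m\le 2^{n-1}$.
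\end{abstract}

\section{Introduction}

Gomory's corner relaxation~\cite{Gomory} and Balas's intersection cuts~\cite{Balas} provide a general way to derive cutting planes from several rows of a simplex tableau. Following Andersen \emph{et al.}~\cite{ALWW}, we treat the nonbasic variables as continuous. For $f\in\R^n\setminus\Z^n$ and rays $r_1,\dots,r_k\in\R^n$, the Relaxed Corner Polyhedron (RCP) is
\[
R_f(r_1,\dots,r_k)=\conv\Big\{s\in\R^k_+ : f+\sum_{j=1}^k r_js_j\in\Z^n\Big\}.
\]
If $f$ is rational, its \emph{denominator} is the least positive integer $q$ with $qf\in\Z^n$. We call $f$ \emph{irrational} if $f\notin\Q^n$.

A \emph{lattice-free set} is a full-dimensional closed convex set whose interior contains no integral point. Let $B$ be such a set with $f\in\inte B$, and let $\psi_B(r)=\inf\{t>0: f+r/t\in B\}$. Then $\sum_j\psi_B(r_j)s_j\ge1$ is valid for the RCP. Larger sets give stronger inequalities.

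\begin{theorem}[Lov\'asz~\cite{Lovasz}; see also Basu \emph{et al.}~\cite{BCCZ}]\label{lovasz}
Every lattice-free set in $\R^n$ lies in a maximal one. A maximal lattice-free set is a polyhedron with at most $2^n$ facets. Up to a unimodular transformation, it is the product of a lattice-free polytope in $\R^j$ with $\R^{n-j}$, for some $1\le j\le n$.
\end{theorem}

Evaluating $\psi_B$ directly takes one scalar product per facet of $B$, so one would like to use far fewer than $2^n$ facets. We define the \emph{$m$-facet closure}
\[
C^m_f(r_1,\dots,r_k)=\bigcap_B\Big\{s\in\R^k_+:\sum_{j=1}^k\psi_B(r_j)s_j\ge1\Big\},
\]
where $B$ ranges over the lattice-free polyhedra with at most $m$ facets and with $f\in\inte B$. By Theorem~\ref{lovasz}, $C^{2^n}_f$ satisfies the inequalities from all lattice-free sets. For rational data it equals the RCP (Zambelli~\cite{Zambelli}). The worst-case approximation factor at $f$ is
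\[
\alpha_m(f)=\inf\big\{\alpha\ge1:\ \alpha s\in C^{2^n}_f(r_1,\dots,r_k)\text{ for all rays and all } s\in C^m_f(r_1,\dots,r_k)\big\}.
\]

For $n=2$, the values $m=2$ and $m=3$ give the split closure and the triangle closure. Basu \emph{et al.}~\cite{BBCM} showed that splits give no finite factor, while triangles give a factor of at most 2, as do maximal quadrilaterals. Awate~\cite{Awate} gave the bound 1.71 for quadrilaterals and studied the lower bound 1.125 for triangles at $f=(\frac12,\frac12)$. Awate \emph{et al.}~\cite{ACGT} lowered both upper bounds to 1.5. For general $n$, the state of the art is the following.

\begin{theorem}[Averkov, Basu and Paat~\cite{ABP}]\label{abp}
Let $2\le m\le 2^n$.
\begin{itemize}
\item[(i)] If $m>2^{n-1}$, then $\alpha_m(f)\le4\Flt(n)$ for all $f$. If $m\le2^{n-1}$, then $\sup_f\alpha_m(f)=\infty$.
\item[(ii)] Let $f$ be rational with denominator $q$. If $m\le n$, then $\alpha_m(f)=\infty$. If $m>n$, then $\alpha_m(f)\le4^{n-1}\Flt(n)\,q$.
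\end{itemize}
\end{theorem}

Here $\Flt(n)$ is the flatness constant. It is the least number such that, for every lattice-free $B\subseteq\R^n$, some $u\in\Z^n\setminus\{0\}$ satisfies $\sup_B u\cdot x-\inf_B u\cdot x\le\Flt(n)$. It is nondecreasing in $n$, and $\Flt(n)=O(n\log^3(2n))$ by Reis and Rothvoss~\cite{RR}.

\section{Our Contribution}

Theorem~\ref{abp} shows that sets with few facets give a finite factor at a rational point. It leaves open whether the price must be exponential in the number of rows, and what is gained as $m$ grows from $n+1$ to $2^{n-1}$. We answer both questions. Logarithms are natural, and $c,C$ denote positive absolute constants that may change from one use to the next.

\begin{theorem}\label{main}
Let $n\ge3$ and $n<m\le2^{n-1}$.
\begin{itemize}
\item[(i)] For every $f\in\Q^n\setminus\Z^n$ with denominator $q$,
\[
\max\Big\{\frac{q+1}{2},\ \frac{c\,n}{\log m}\Big\}\ \le\ \alpha_m(f)\ \le\ q+\min\Big\{3\Flt(n),\ \frac{C\,n\log^6n}{\log m}\Big\}.
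\]
\item[(ii)] If in addition $q+1\ge3\Flt(n)$ and $m\le2^{n-2}$, then $\alpha_m(f)=q+1$.
\item[(iii)] For every irrational $f$, $\alpha_m(f)=\infty$.
\end{itemize}
\end{theorem}

Thus $\alpha_m(f)$ equals $q+n/\log m$ up to a factor polylogarithmic in $n$, throughout this range of $m$ and at every rational point. Two cases deserve mention. At $f=(\frac12,\dots,\frac12)$, the factor for $n+1$ facets lies between $cn/\log n$ and $Cn\log^3n$. At the other extreme, once $q+1\ge3\Flt(n)$ and $n\ge5$, sets with $n+1$ facets and sets with $2^{n-2}$ facets have exactly the same worst-case factor.

Section 3 proves the upper bounds (Corollaries~\ref{cor1} and~\ref{cor2}). They hold in a strong form: each lattice-free set is replaced by a single polyhedron with few facets, independently of the rays. Section 4 proves the lower bounds (Theorem~\ref{lower}), which hold for the whole closure. Together these results give Theorem~\ref{main}.

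\section{Upper bounds for approximation of the RCP by the $m$-facet closure}

\subsection{The existing bound and the tools we use}

The bound in Theorem~\ref{abp}(ii) is obtained by shrinking a lattice-free set towards $f$, applying the flatness theorem, and lifting a polyhedron from a lattice hyperplane. We borrow this induction from~\cite{ABP} and change it in two ways. First, we choose the shrinking factor so that the shrunken set avoids a finer lattice. After that, $f$ plays no role. Second, we maintain an invariant that makes further shrinking unnecessary.

Let $N$ be a positive integer. We call an open convex set $U\subseteq\R^n$ \emph{$N$-free} if it contains no point of $\frac1N\Z^n$.

\begin{lemma}\label{refine}
Let $f$ have denominator $q$ and let $N\equiv1\pmod q$. If $L$ is lattice-free and $f\in\inte L$, then $U=f+\frac1N(\inte L-f)$ is $N$-free. Every lattice-free $B\supseteq U$ satisfies $\psi_B\le N\psi_L$.
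\end{lemma}

\begin{proof}
Suppose $x\in U$ and $Nx\in\Z^n$. Then $f+N(x-f)=Nx-(N-1)f$ is an integral point of $\inte L$, a contradiction. The second claim follows from the definition of $\psi$.
\end{proof}

Hence $\alpha_m(f)\le N$ if, for every maximal $L$, the set $U$ lies in a lattice-free polyhedron with at most $m$ facets.

We say that affine functions $b_1,\dots,b_m$ \emph{isolate} a nonempty open convex set $U$ if all of them are positive on $U$ and, at each integral point, at least one of them is nonpositive. In that case $\{x:b_i(x)\ge0\text{ for all }i\}$ is a lattice-free polyhedron that contains $U$ and has at most $m$ facets.

Let $A$ be a $j$-dimensional affine subspace spanned by integral points. We identify $(A,A\cap\Z^n)$ with $(\R^j,\Z^j)$. If $U$ is $N$-free, then so is $U\cap A$. The following standard fact lets us pass from such a section back to $U$.

\begin{lemma}\label{extend}
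Let $U$ be a nonempty open convex set and $A$ an affine subspace.
\begin{itemize}
\item[(i)] If $A\cap U=\emptyset$, some affine function is positive on $U$ and zero on $A$.
\item[(ii)] If $A\cap U\ne\emptyset$, every affine function on $A$ that is positive on $A\cap U$ extends to an affine function that is positive on $U$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is the separation theorem. In (ii), a constant extends as a constant. For a nonconstant function, apply (i) to its zero set in $A$. The resulting function restricts on $A$ to a positive multiple of the given one, and we rescale it.
\end{proof}

\subsection{A bound of $q+3\Flt(n)$ with $n+1$ facets}

\begin{theorem}\label{simplex}
If $N\ge3\Flt(n)$, every nonempty $N$-free set in $\R^n$ lies in a lattice-free polyhedron with at most $n+1$ facets.
\end{theorem}

\begin{corollary}\label{cor1}
Let $f$ have denominator $q$ and let $m>n$. Then $\alpha_m(f)\le q+3\Flt(n)$. If $q+1\ge3\Flt(n)$, then $\alpha_m(f)\le q+1$.
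\end{corollary}

The corollary follows from Lemma~\ref{refine}, with $N$ the least integer such that $N\equiv1\pmod q$ and $N\ge3\Flt(n)$.

\begin{proof}[Proof of Theorem~\ref{simplex}]
We show by induction on $n$ that such a set $U$ is isolated by at most $n+1$ affine functions with the following property:
\begin{equation}\label{inv}
\text{their sum is identically $1$, and one of them exceeds $\tfrac13$ on $U$.}
\end{equation}
The closure of $NU$ is lattice-free. So after a unimodular transformation, the values of the coordinate $t=x_n$ on $U$ form an open interval of length at most $\Flt(n)/N\le\frac13$. There are two cases.

\medskip\noindent
\emph{Case 1: the interval contains no integer.} This always holds when $n=1$. After an integral translation, the interval lies in $(0,1)$. The functions $t$ and $1-t$ isolate $U$ and satisfy~\eqref{inv}.

\medskip\noindent
\emph{Case 2: the interval contains an integer.} We may assume that this integer is $0$, so $|t|<\frac13$ on $U$. By induction, the section $U\cap\{t=0\}$ is isolated within its hyperplane by functions $b'_1,\dots,b'_p$ with $p\le n$. They sum to $1$, and $b'_1>\frac13$ on the section.

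Apply Lemma~\ref{extend}(ii) to $b'_1-\frac13,b'_2,\dots,b'_p$. We obtain extensions $b_i$ of the $b'_i$ that are positive on $U$, with $b_1>\frac13$ on $U$. Their sum is $1-\beta t$ for some $\beta\in\R$. Replacing $t$ by $-t$ if necessary, we have $\beta\ge0$. Put $\gamma=1+\beta\ge1$ and consider the $p+1$ functions
\[
b_1-t,\quad b_2,\ \dots,\ b_p,\quad \gamma(1+t).
\]
All of them are positive on $U$. Consider an integral point.
\begin{itemize}
\item If $t\le-1$, the last function is nonpositive.
\item If $t=0$, one of the first $p$ functions is nonpositive, by induction.
\item If $t\ge1$, the first $p$ functions sum to $1-\gamma t\le0$, so one of them is nonpositive.
\end{itemize}
Hence these functions isolate $U$. Their sum is $1+\gamma$. After we divide them all by $1+\gamma$, the last one exceeds $\frac23\cdot\frac{\gamma}{1+\gamma}\ge\frac13$ on $U$. This restores~\eqref{inv}.
\end{proof}

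\subsection{The gain from additional facets}

Fix $n\ge2$ and write $\lambda=\log(2n)$.

\begin{theorem}\label{tradeoff}
There is an absolute constant $C_0$ such that, for all $N\ge1$ and $1\le j\le n$, every nonempty bounded $N$-free set in $\R^j$ lies in a lattice-free polyhedron with at most $C_0n^2\exp(C_0n\lambda^6/N)$ facets.
\end{theorem}

\begin{corollary}\label{cor2}
Let $f$ have denominator $q$ and let $m>n$. Then $\alpha_m(f)\le q+Cn\lambda^6/\log m$.
\end{corollary}

When $N$ is small, a single flat direction leaves too many sections to treat. We therefore remove several dimensions at a time.

\begin{lemma}\label{projection}
There is an absolute constant $C_1\ge1$ such that the following holds with $\theta=C_1\lambda^6/N$. Let $U\subseteq\R^j$ be nonempty, bounded and $N$-free, where $1\le j\le n$. Then there are $d\ge1$, a surjective linear map $\pi:\R^j\to\R^d$ for which $\pi(\Z^j)$ is a lattice, and a polyhedron $\Pi\supseteq\pi(U)$, such that $\Pi$ has at most $C_1ne^{\theta d}$ facets and contains at most $e^{\theta d}$ points of $\pi(\Z^j)$.
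\end{lemma}

\begin{proof}
See Appendix A.1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tradeoff}]
Put $F(j)=(1+C_1nj)e^{\theta j}$. We show by induction on $j$ that $U$ is isolated by at most $F(j)$ functions. Take $\pi$ and $\Pi$ from Lemma~\ref{projection}. The facet inequalities of $\Pi$, composed with $\pi$, give functions that are positive on $U$, because $\pi(U)$ is open. At every integral $z$ with $\pi(z)\notin\Pi$, one of these functions is negative.

The remaining integral points lie in at most $e^{\theta d}$ fibers of $\pi$. Each of these fibers has dimension $j-d$ and is spanned by integral points. A fiber that misses $U$ needs one function, by Lemma~\ref{extend}(i). This is always the situation when $d=j$. A fiber that meets $U$ needs at most $F(j-d)$ functions, by induction and Lemma~\ref{extend}(ii). The total is at most
\[
C_1ne^{\theta d}+e^{\theta d}F(j-d)\le\big(1+C_1n(j-d+1)\big)e^{\theta j}\le F(j).\qedhere
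\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
If $m<(C_0n^2)^2$, then $\log m\le C\lambda$. The claim then follows from Corollary~\ref{cor1} and $\Flt(n)\le Cn\lambda^3$.

Otherwise let $N$ be the least integer with $N\equiv1\pmod q$ and $N\ge2C_0n\lambda^6/\log m$. Let $L$ be a maximal lattice-free set with $f\in\inte L$. By Theorem~\ref{lovasz}, the set $U$ of Lemma~\ref{refine} is unimodularly equivalent to the product of a bounded $N$-free set in $\R^j$ with $\R^{n-j}$. By Theorem~\ref{tradeoff}, it lies in a lattice-free polyhedron with at most $\sqrt m\cdot\sqrt m=m$ facets. Hence $\alpha_m(f)\le N\le q+2C_0n\lambda^6/\log m$.
\end{proof}

\section{Lower bounds for approximation of the RCP by the $m$-facet closure}

As in the two-row lower bounds of~\cite{Awate,ACGT}, we exhibit a point with equal coordinates that lies in the closure and must be scaled considerably to satisfy a valid inequality. The idea of placing $f$ near a lattice hyperplane that carries a lattice-free polytope with many facets comes from~\cite{ABP}.

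\begin{theorem}\label{lower}
Let $n\ge3$ and $n<m\le2^{n-1}$.
\begin{itemize}
\item[(i)] If $f$ has denominator $q$, then $\alpha_m(f)\ge(q+1)/2$. If also $m\le2^{n-2}$, then $\alpha_m(f)\ge q+1$.
\item[(ii)] If $f$ is irrational, then $\alpha_m(f)=\infty$.
\item[(iii)] If $f$ is rational, then $\alpha_m(f)\ge cn/\log m$.
\end{itemize}
For rational $f$, these bounds hold already with rational rays.
\end{theorem}

Throughout this section $d=n-1$. We move the origin to $f$ and call the last coordinate the \emph{height}.

\begin{lemma}\label{coords}
If $f$ has denominator $q$, a rational invertible linear map takes $\Z^n-f$ to $S=\Z^d\times(1+q\Z)$.

If $f$ is irrational, then for arbitrarily large real $h$, an invertible linear map takes $\Z^n-f$ to a set $S$ that consists of one translate of $\Z^d\times\{0\}$ at each height in $1+h\Z$ and contains $\Z^d\times\{1\}$.
\end{lemma}

\begin{proof}
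In the rational case, a unimodular map takes $qf$ to $ge_n$ with $\gcd(g,q)=1$. Translating $f$ by $e_1$ makes $qf$ primitive, and another unimodular map gives $f=-e_n/q$. Now multiply the height by $q$.

In the irrational case, assume $f_1\notin\Q$. The vectors $u=(a,1,0,\dots,0)$ with $a\in\Z$ are primitive, and the numbers $u\cdot f$ are dense modulo $1$. So we can choose unimodular coordinates in which $f=(f',-1/h)$, with $h$ as large as we wish. Now apply the map $(x,t)\mapsto(x+htf',ht)$.
\end{proof}

From now on, $S$ takes the place of the lattice and $0$ takes the place of $f$. In the rational case we put $h=q$.

Let $M=\conv\{v_1,\dots,v_k\}\subseteq\R^d$ be full-dimensional, with all $v_j$ rational. Let $\mathcal F$ be a family of facets of $M$. We call $\mu\in\R^k_+$ \emph{admissible for $\mathcal F$} if $\sum_j\mu_j=1$ and $\sum_j\mu_jv_j$ is an integral point that lies on no facet in $\mathcal F$.

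\begin{lemma}\label{cone}
Let $H>0$ and let $\bar s\in\R^k$ have positive coordinates. Suppose that
\begin{itemize}
\item[(a)] $S$ contains no point $(tx,t)$ with $x\in\inte M$ and $0<t<H$;
\item[(b)] for every family $\mathcal F$ of at most $m-1$ facets of $M$, the vector $\bar s$ is coordinatewise at least some convex combination of vectors admissible for $\mathcal F$.
\end{itemize}
Then $\alpha_m(f)\ge H/\sum_j\bar s_j$.
\end{lemma}

\begin{proof}
Fix a rational $p\in\inte M$. For rational $\eta\in(0,1)$, define the rays
\[
r_j=\big((1-\eta)v_j+\eta p,\ 1\big),\qquad j=1,\dots,k.
\]
Let $0<H'<H$. By (a), the compact set $\conv\{0,H'r_1,\dots,H'r_k\}$ misses $S$. So a small closed neighborhood $L$ of it is lattice-free, and $\psi_L(r_j)\le1/H'$ for all $j$. Letting $H'\to H$, we see that $\sum_js_j\ge H$ is valid for $C^{2^n}_f$. It therefore suffices to show that, for each $\varepsilon>0$, the point $(1+\varepsilon)\bar s$ lies in $C^m_f$ when $\eta$ is small enough.

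Suppose not. Then along a sequence $\eta\to0$ there are lattice-free polyhedra
\[
B=\{y:c_i\cdot y\le1,\ i=1,\dots,m\}\quad\text{with}\quad\sum_j\bar s_j\psi_B(r_j)<\frac1{1+\varepsilon},
\]
where repeated inequalities are allowed. Since $\bar s$ is positive, we may pass to a subsequence along which $\psi_B(r_j)\to a_j\ge0$ for all $j$. Then
\begin{equation}\label{less}
\sum_j\bar s_ja_j<1.
\end{equation}
Consider the affine functions $g_i(x)=c_i\cdot(x,1)$. They satisfy
\begin{equation}\label{gi}
g_i\big((1-\eta)v_j+\eta p\big)\le\psi_B(r_j).
\end{equation}
After passing to a further subsequence, each $c_i$ either converges, or satisfies $\|c_i\|\to\infty$ with $c_i/\|c_i\|$ convergent. In the second case we call $i$ \emph{divergent}.

Let $i$ be divergent. By~\eqref{gi}, the limit of $g_i/\|c_i\|$ is a nonzero affine function that is nonpositive on $M$. Hence there is a facet $F_i$ of $M$ such that $g_i(x)\to-\infty$ for every $x\in M\setminus F_i$.

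At a sufficiently large height $t$, the set $S$ contains a point $(tx,t)$ with $x\in\inte M$. This point is not interior to $B$, so $\max_i tg_i(x)\ge1$. Thus some index is not divergent, and the family $\mathcal F=\{F_i:i\text{ divergent}\}$ has at most $m-1$ members.

Let $\mu$ be admissible for $\mathcal F$ and put $z=\sum_j\mu_jv_j$. Since $(z,1)\in S$, we have $\max_ig_i(z)\ge1$ along the whole sequence. The divergent indices have $g_i(z)\to-\infty$. So for some other index, the limit $g$ of $g_i$ satisfies $g(z)\ge1$. By~\eqref{gi}, $g(v_j)\le a_j$ for all $j$. Therefore
\[
\sum_j\mu_ja_j\ge g(z)\ge1.
\]
This holds for every admissible $\mu$, so (b) gives $\sum_j\bar s_ja_j\ge1$. This contradicts~\eqref{less}.
\end{proof}

To obtain a bound that grows with $n$ when $q$ is small, we need an integral polytope with two properties. Its multiples must remain lattice-free up to a large factor, and its integral points must not be concentrated on a few facets.

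\begin{lemma}\label{random}
There are absolute constants $c>0$ and $d_0$ with the following property. For $m>d\ge d_0$ and $k=m^4$, there are points $v_1,\dots,v_k\in\Z^d$, not necessarily distinct, whose convex hull $M$ is full-dimensional and satisfies:
\begin{itemize}
\item[(a)] $tM$ has no integral interior point for $0<t\le cd/\log m$;
\item[(b)] each facet of $M$ contains $v_j$ for at most $k/(2m)$ indices $j$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix A.2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
For (i) and (ii), take the cross-polytope
\[
M=\Big\{x\in\R^d:\sum_{a=1}^d\big|x_a-\tfrac12\big|\le\tfrac d2\Big\},
\]
and let $v_1,\dots,v_{2d}$ be its vertices. It has no integral interior point. The only height of $S$ in the interval $(0,h+1)$ is $1$. So condition (a) of Lemma~\ref{cone} holds with $H=h+1$.

The $2^d$ facets of $M$ are simplices whose barycenters are the points of $\{0,1\}^d$. Hence each facet outside $\mathcal F$ gives an admissible vector, with weight $1/d$ on each of its $d$ vertices.

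Since $m-1<2^d$, some facet lies outside $\mathcal F$. So (b) holds with $\bar s=(\frac1d,\dots,\frac1d)$, and $\alpha_m(f)\ge(h+1)/2$. This proves the first claim of (i). It also proves (ii), because there $h$ is arbitrarily large.

If $m\le2^{n-2}$, then $m-1<2^{d-1}$, so two opposite facets both lie outside $\mathcal F$. The average of their admissible vectors is $\bar s=(\frac1{2d},\dots,\frac1{2d})$. This gives $\alpha_m(f)\ge q+1$.

For (iii), first let $d\ge d_0$ and take $M$ from Lemma~\ref{random}. Since $S=\Z^d\times(1+q\Z)$, condition (a) of Lemma~\ref{cone} holds with $H=cd/\log m$. Any $m-1$ facets miss at least $k/2$ of the points $v_j$, and the corresponding unit vectors are admissible. Their average is coordinatewise at most $\bar s=(\frac2k,\dots,\frac2k)$. Hence $\alpha_m(f)\ge H/2$. For $d<d_0$, the claim follows from $\alpha_m(f)\ge1$ after decreasing $c$.
\end{proof}

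\section{Conclusions}

For $n<m\le2^{n-1}$ and a rational point with denominator $q$, the $m$-facet closure approximates the $n$-row RCP with a worst-case factor of $q+n/\log m$, up to a factor polylogarithmic in $n$. In particular, $n+1$ facets incur no exponential loss. The factor is exactly $q+1$ when $q+1\ge3\Flt(n)$ and $m\le2^{n-2}$.

Two gaps remain: the logarithmic factors for small $q$, and a factor of 2 for large $q$ when $2^{n-2}<m\le2^{n-1}$. Our upper bounds are existence results, and we do not claim an efficient algorithm for finding the polyhedra.

\section*{Appendix A.1}

This appendix proves Lemma~\ref{projection}. For a convex body $D\subseteq\R^d$, let $h_D(g)=\max_{x\in D}g\cdot x$. Let $w(D)=\mathbb E\,h_D(g)$, where $g$ is a standard Gaussian vector. Orthogonal projections do not increase $w$. A \emph{lattice projection} is a surjective linear map $\pi:\R^j\to\R^d$, with $d\ge1$, for which $\pi(\Z^j)$ is a lattice. We use the following published results.

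\begin{itemize}
\item[(T1)] \emph{Subspace flatness} (Reis and Rothvoss~\cite{RR}). Let $K\subseteq\R^j$ be a convex body whose covering radius with respect to $\Z^j$ is at least $1$, for example a lattice-free body. Then some lattice projection satisfies $(\vol\pi(K)/\det\pi(\Z^j))^{1/d}\le C\log^3(2j)$.

\item[(T2)] \emph{Rogers--Shephard inequality} (see~\cite{AGM}). Every convex body $K\subseteq\R^d$ has $\vol(K-K)\le4^d\vol K$.

\item[(T3)] \emph{Urysohn's inequality and its reverse} (the latter due to Figiel, Tomczak-Jaegermann and Pisier; see~\cite{AGM}). Every symmetric convex body $D\subseteq\R^d$ has $w(D)\ge cd(\vol D)^{1/d}$. Some linear map $T$ of determinant $1$ gives $w(TD)\le Cd\log(2d)(\vol D)^{1/d}$.

\item[(T4)] \emph{Sudakov's inequality} (see~\cite{AGM}). For every $\rho>0$, a convex body $D$ can be covered by at most $\exp(Cw(D)^2/\rho^2)$ Euclidean balls of radius $\rho$.

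\item[(T5)] \emph{Reverse Minkowski theorem} (Regev and Stephens-Davidowitz~\cite{RSD}). Suppose that every sublattice of a lattice $\Gamma\subseteq\R^d$, of any rank, has determinant at least $1$. Then $\sum_{y\in\Gamma}\exp(-\tau^2\|y\|^2)\le\frac32$ for $\tau\ge C\log(2d)$. By Poisson summation, the same bound holds for every translate of $\Gamma$.

\item[(T6)] \emph{The $\varepsilon$-net theorem} (\cite{HW}; see~\cite[Chapter 10]{Mat}). For a probability measure on a Borel set $G\subseteq\R^d$ and $0<\varepsilon\le\frac12$, some set of at most $Cd\varepsilon^{-1}\log(1/\varepsilon)$ points of $G$ meets every open halfspace of measure at least $\varepsilon$.
\end{itemize}

Step 1 below combines a position of small Gaussian width with a quotient by a densest sublattice. This follows the approach of~\cite{DR,RR}.

\begin{proof}[Proof of Lemma~\ref{projection}]
Let $K$ be the closure of $NU$, which is a lattice-free convex body, and put $D=K-K$.

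\medskip\noindent
\emph{Step 1: there is a lattice projection $\pi$ onto some $\R^d$ such that all sublattices of $\Gamma=\pi(\Z^j)$ have determinant at least $1$ and $w(\pi D)\le Cd\lambda^5$.}

For a lattice projection $\sigma$ onto $\R^a$, put $v(\sigma)=(\vol\sigma(D)/\det\sigma(\Z^j))^{1/a}$. Let $v^*$ be the infimum of $v$. By (T1) and (T2), $v^*\le C\lambda^3$. Also $v^*>0$. Indeed, $v(\sigma)$ depends only on the kernel of $\sigma$, the body $D$ contains a ball, and an orthogonal lattice projection of $\Z^j$ has determinant at most $1$.

Choose $\sigma$ onto $\R^a$ with $v(\sigma)\le2v^*$. By (T3), after composing with a linear isomorphism we may assume that $\Lambda=\sigma(\Z^j)$ has determinant $1$ and
\begin{equation}\label{width}
w(\sigma D)\le Ca\lambda v^*.
\end{equation}

Let $\delta\in(0,\frac14]$, to be fixed below. Choose a sublattice $\Lambda_0\subseteq\Lambda$ that minimizes $\delta^{-\operatorname{rank}\Lambda_0}\det\Lambda_0$, where the zero lattice has value $1$. The minimum exists because only finitely many sublattices have determinant at most $1$. The minimizer is primitive and has value at most $1$. Since $\Lambda$ has value $\delta^{-a}>1$, the number $d=a-\operatorname{rank}\Lambda_0$ is at least $1$.

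Let $\sigma'$ be the orthogonal projection along the span of $\Lambda_0$. A sublattice $\Gamma'$ of $\sigma'(\Lambda)$ has a preimage in $\Lambda$ of determinant $\det\Lambda_0\cdot\det\Gamma'$. By minimality,
\begin{equation}\label{dets}
\det\Gamma'\ge\delta^{\operatorname{rank}\Gamma'},\qquad\text{and}\qquad\det\sigma'(\Lambda)=\frac1{\det\Lambda_0}\ge\delta^{-(a-d)}.
\end{equation}
Put $x=a/d$. Urysohn's inequality, \eqref{width} and~\eqref{dets} give
\[
v^*\le v(\sigma'\sigma)\le\frac{w(\sigma D)}{cd}\,\delta^{x-1}\le C_2\lambda\,x\,\delta^{x-1}v^*,
\]
where $C_2\ge1$ is an absolute constant that does not depend on $\delta$. Fix $\delta=1/(4C_2\lambda)$. If $x\ge2$, then $x\delta^{x-1}\le2\delta$, and we get $v^*\le v^*/2$, which is impossible. So $a<2d$.

Take $\pi=\delta^{-1}\sigma'\sigma$. The determinant condition follows from~\eqref{dets}, and $w(\pi D)\le\delta^{-1}Ca\lambda v^*\le Cd\lambda^5$.

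\medskip\noindent
\emph{Step 2: construction of $\Pi$.}

Put $E=\frac1N\pi(D)$ and fix $u_0\in\pi(U)$. Then $\pi(U)\subseteq u_0+E$, and $w(E)\le\gamma$ where $\gamma=Cd\lambda^5/N$. Let $\tau=C\lambda$ be large enough for (T5), and put $\rho=\sqrt{\gamma/\tau}$. Thus
\[
\gamma^2/\rho^2=\tau^2\rho^2=\gamma\tau\le Cd\lambda^6/N.
\]
Write $\nu$ for the standard Gaussian measure and $\mathbb B$ for the Euclidean unit ball. Define
\[
A=\{g:h_E(g)\le2\gamma\},\qquad G=\{g:h_E(g)\le3\gamma\}.
\]
The set $A$ is symmetric, and $\nu(A)\ge\frac12$ by Markov's inequality.

Let $x\notin3(E+\rho\mathbb B)$. By separation, there is $y$ with $h_E(y)+\rho\|y\|=\gamma$ and $y\cdot x>3\gamma$. The set $A_x=\{g\in A:g\cdot x\ge0\}$ has measure at least $\frac14$, and
\[
y+A_x\subseteq\{g\in G:g\cdot x>3\gamma\}.
\]
By the Cauchy--Schwarz inequality,
\[
\tfrac14\le\nu(A_x)=\int_{y+A_x}e^{g\cdot y-\|y\|^2/2}\,d\nu(g)\le\nu(y+A_x)^{1/2}e^{\|y\|^2/2}.
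\]
Since $\|y\|^2\le\gamma^2/\rho^2=\gamma\tau$, we get $\nu(y+A_x)\ge\varepsilon$, where $\varepsilon=\frac1{16}e^{-\gamma\tau}$.

Apply (T6) to $\nu$ conditioned on $G$. We obtain a set $G_0\subseteq G$ of size at most $Cde^{2\gamma\tau}$ such that every $x\notin3(E+\rho\mathbb B)$ has $g\cdot x>3\gamma$ for some $g\in G_0$. The polyhedron
\[
\Pi=\{x:g\cdot(x-u_0)\le3\gamma\text{ for all }g\in G_0\}
\]
therefore satisfies $\pi(U)\subseteq\Pi\subseteq u_0+3E+3\rho\mathbb B$.

\medskip\noindent
\emph{Step 3: the lattice points in $\Pi$.}

By (T4) applied to $3E$, the polyhedron $\Pi$ is covered by at most $e^{C\gamma\tau}$ balls of radius $4\rho$. By (T5), the number $X$ of points of $\Gamma$ in one such ball is at most $\frac32e^{16\gamma\tau}$. If $X\ge2$, then $e^{16\gamma\tau}\ge\frac43$, and hence $\frac32\le e^{32\gamma\tau}$. So $X\le e^{48\gamma\tau}$ in every case, and $|\Pi\cap\Gamma|\le e^{C\gamma\tau}$. Since $\gamma\tau\le Cd\lambda^6/N$, both bounds of the lemma hold when $C_1$ is large enough.
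\end{proof}

\section*{Appendix A.2}

This appendix proves Lemma~\ref{random}. The points $v_j$ are the endpoints of short biased random walks.

\begin{proof}[Proof of Lemma~\ref{random}]
Let $\ell=\lceil1600\log k\rceil$. A \emph{step} is a random vector $\pm e_a$. Its index $a$ is uniform in $\{1,\dots,d\}$, and independently its sign is negative with probability $\frac1{256}$. Each $v_j$ is the sum of $\ell$ steps, and all steps are independent. We show that three events occur simultaneously with positive probability.

\medskip\noindent
\emph{Event 1: every walk has at most $\ell/128$ negative steps.}

By the Chernoff bound, this fails with probability at most $ke^{-\ell/768}\le1/k$.

\medskip\noindent
\emph{Event 2: for every $I\subseteq\{1,\dots,d\}$ with $|I|\le d/8$, fewer than $4d/\ell$ walks are $I$-heavy.}

Here a walk is \emph{$I$-heavy} if at least $2\ell/3$ of its steps have their index in $I$. For fixed $I$, a given walk is $I$-heavy with probability at most $2^\ell8^{-2\ell/3}=2^{-\ell}$. Since $k\le2^{\ell/2}$, Event 2 fails with probability at most
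\[
2^d\,(k2^{-\ell})^{\lceil4d/\ell\rceil}\le2^{-d}.
\]

\medskip\noindent
\emph{Event 3: $M$ is full-dimensional, and each facet contains $v_j$ for fewer than $d+T$ indices $j$, where $T=\lceil513\,d\ell(d+2)\log k\rceil$.}

Fix a nonconstant affine function $g$. For the endpoint $v$ of one walk, let $p_0=\Pr[g(v)=0]$ and $p_-=\Pr[g(v)<0]$. We claim that
\begin{equation}\label{small}
p_0\le256\,d\ell\,p_-+k^{-6}.
\end{equation}

Call a step \emph{minimal} if it minimizes the linear part of $g$ among the vectors $\pm e_a$. For each $a$, at most one of $\pm e_a$ is minimal. So all $\ell$ steps are minimal with probability at most $(255/256)^\ell\le k^{-6}$.

Fix a minimal step $\xi$. It has probability at least $1/(256d)$. Let $E_i$ be the event that replacing the $i$th step by $\xi$ gives an endpoint with $g<0$. This event is independent of the $i$th step, so $\Pr[E_i]\le256d\,p_-$. If $g(v)=0$ and the $i$th step is not minimal, then $E_i$ occurs. Summing over $i$ proves~\eqref{small}.

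Next consider at most $k$ independent walks. Let $P$ be the probability that none of them has $g<0$ and at least $T$ of them have $g=0$. If $p_0\le2k^{-6}$, then $P\le(kp_0)^T\le2^{-T}$. Otherwise~\eqref{small} gives $p_0\le512\,d\ell\,p_-$. The event requires the first $T$ walks with $g\le0$ all to have $g=0$, so
\[
P\le\Big(\frac{p_0}{p_0+p_-}\Big)^T\le\exp\Big(-\frac{T}{513\,d\ell}\Big).
\]
In both cases $P\le k^{-(d+2)}$.

For every $d$-tuple of integral points, fix in advance a nonconstant affine function that vanishes on it. Choose $d$ of the $k$ walks and condition on them. Apply the bound on $P$ to the remaining walks, for the function attached to the chosen endpoints and for its negative. By a union bound, the following holds except with probability $2k^{-2}$: each of these hyperplanes that has all the $v_j$ in one closed halfspace contains fewer than $d+T$ of them.

For $m>d\ge d_0$ we have
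\begin{equation}\label{count}
d+T\le Cd^2\log^2m\le m^3/2=k/(2m).
\end{equation}
If $M$ were not full-dimensional, one of these hyperplanes would contain all $k$ points, which~\eqref{count} excludes. So $M$ is full-dimensional, and each of its facets spans one of these hyperplanes. Thus Event 3 fails with probability at most $2k^{-2}$.

\medskip
The three failure probabilities sum to less than $1$. Fix an outcome in which all three events occur. Part (b) follows from Event 3 and~\eqref{count}.

For part (a), put $D=\lfloor d/16\rfloor\ge d/32$. Let $0<t\le D/\ell$ and $x\in tM\cap\Z^d$. Then $\|x\|_1\le t\ell\le D$, so the support $I$ of $x$ has at most $D$ elements. We enlarge $I$ by the following rule. As long as some $v_j$ has $\sum_{a\notin I}(v_j)_a<0$, choose such a $v_j$ and add to $I$ one index $a\notin I$ with $(v_j)_a<0$.

Suppose that the rule is applied $D$ times. At that point $|I|\le2D\le d/8$. When a walk is chosen, it has fewer positive than negative steps with index outside the current set. By Event 1, it then has at most $\ell/64$ steps with index outside that set, so it is $I$-heavy for the final $I$. Each walk is chosen at most $\ell/128$ times, since its endpoint has at most that many negative coordinates. Hence at least $128D/\ell\ge4d/\ell$ walks are $I$-heavy. This contradicts Event 2.

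So the process stops with $|I|<d$. The linear function $y\mapsto\sum_{a\notin I}y_a$ is then nonzero, nonnegative on $tM$, and zero at $x$. Therefore $x\notin\inte(tM)$. Since $D/\ell\ge cd/\log m$, this proves (a).
\end{proof}

\end{document}
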